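\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{defi}[theo]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Punctuality and congestion in queueing systems\\
with pre-scheduled random arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
\noindent
Customer $i\in\Z$ is scheduled at time $i$ and arrives at time $i+\xi_i$. The
delays $\xi_i$ are i.i.d., and independent cancellations are allowed. The
customers feed a first-come first-served single server, or more generally a
$(\max,+)$-linear system, whose service times are independent of the arrivals.
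We prove that if the delay law decreases in the dispersive order, then the
stationary sojourn time decreases in the increasing convex order, up to an
additive error of one scheduled interarrival time. No condition on moments or on
the load is needed. The constant one is optimal, and there is no error when the
quantiles of the delay change by integers. We deduce, within one time unit, the
worst-case effect of any rule that corrects each delay as a function of its
value. For symmetric unimodal laws on a common unit lattice we prove an exact
comparison under the peakedness order. Examples show that neither a smaller
variance nor a more regular timetable guarantees less congestion.
\end{abstract}

\noindent
{\bf Keywords:} Queueing system, scheduled traffic, stochastic comparison,
dispersive order, air-traffic congestion.

\section{Introduction}

This paper deals with a basic question on scheduled traffic: if the customers
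become more punctual, does the queue become shorter?

In the model of pre-scheduled random arrivals (PSRA), customer $i$ is expected at
time $i$ and comes at time $i+\xi_i$, with i.i.d.\ delays $\xi_i$. The model goes
back to Winsten \cite{Wi} and Kendall \cite{Ke}. Guadagni, Ndreca and Scoppola
\cite{GNS} studied it as a description of aircraft landings. One of their reasons
for leaving the Poisson model is that it has no parameter for punctuality, so that
it cannot predict the benefit of measures such as en-route control. Their numerical
results indicate that the queue grows with the standard deviation $\sigma$ of the
delays. Later work has treated exponential delays \cite{LGNS}, Pareto delays
\cite{ACGX}, stability at critical load \cite{AG} and large deviations \cite{DM}.
As far as we know, no theorem compares the queues produced by two general delay
laws, or even by two values of $\sigma$.

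The known comparisons concern the two ends of the range. At one end, regular
arrivals are optimal: see Hajek \cite{Ha} and, for networks, Altman, Gaujal and
Hordijk \cite{AGH}. At the other end, an independently perturbed lattice lies below
the Poisson process with the same mean measure in the directionally convex order
\cite{BY}. Between the two, the customers overtake each other and the interarrival
times are dependent, so the comparison theory for renewal input \cite{MS} does not
apply. In fact some natural guesses are false. We shall see that almost tripling the
variance of the delay can almost halve the mean queue. We shall also see that, for
suitable delays and loads, scheduling in large batches is better than equal spacing.

Our main result, Theorem \ref{main}, shows that the answer is positive when
punctuality is measured by the distances between quantiles. Suppose that all these
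distances are reduced. This happens when the delays are multiplied by a factor in
$(0,1)$, when each aircraft recovers its deviation up to a fixed amount, or when
early aircraft are held to their scheduled time. Then the new and the old stationary
sojourn times satisfy
\[
\E\, g(S_{\rm new})\le \E\, g(S_{\rm old}+1)
\qquad\text{for all nondecreasing convex } g .
\]
This holds for every delay law, load and cancellation probability. The system may be
a first-come first-served single server, a tandem of such servers, or any other
$(\max,+)$-linear system, provided that its service times are independent of the
arrivals. The term $1$, one slot of the schedule, cannot be reduced in general. It
disappears if the quantiles change by whole slots.

There is a converse (Theorem \ref{converse}). A correction of integer delays never
increases congestion, whatever the delay law, if and only if it is nondecreasing and
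$1$-Lipschitz. For symmetric unimodal laws on a common unit lattice we obtain an
exact comparison as soon as $|\xi|$ decreases stochastically (Theorem \ref{peak}).
It follows that, for any symmetric unimodal delay density and any load below one, the
mean length of the slotted queue of \cite[Section 4]{GNS} is nondecreasing in
$\sigma$ and tends to the Poisson value.

The proofs treat total congestion as the energy of a configuration of points. We show
that, whatever the other customers do, the interaction of two customers is a positive
combination of the events ``both arrive in the interval $J$''. We then pass from one
delay law to the other by exchanging probability mass between consecutive customers.
Some ingredients are classical. The submodularity from which we start underlies the
theory of multimodular costs \cite{Ha,AGH}. The expansion over intervals is of the
same kind as the one for circular decomposable metrics \cite{CF}. Changing two
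independent trials at a time is Hoeffding's method \cite{Ho}, and semidefinite pair
interactions are used by Liggett \cite[Ch.~VIII]{Li} for the exclusion process and in
\cite{DRY} for matroid ranks. The new step is to use the positivity of each interval
separately, which allows exchanges that are not averages, and to sweep such an
exchange along the whole schedule.

Section 2 describes the model and reduces it to finite configurations. Section 3
computes the interaction of two customers. Section 4 contains the comparison theorems,
and Section 5 the converse and the examples. Section 6 lists some open problems.

\section{Description of the model: arrivals and sojourn times}

Let $\xi_i$, $i\in\Z$, be independent copies of a real random variable $\xi$.
Independently of everything else, customer $i$ is cancelled with probability
$1-\gamma$, where $0<\gamma\le1$. Otherwise it arrives at time $t_i=i+\xi_i$. The
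expected number of arrivals in any interval $[a,a+1)$ is $\gamma$, so the arrivals are
locally finite. Simultaneous arrivals are ordered by i.i.d.\ uniform labels.

Condition on customer $0$ not being cancelled. Let $\tau_k$ be the time between the
arrival of its $k$-th predecessor and its own arrival, with $\tau_0=0$. The service
system is described by a sequence $\Lambda=(\Lambda_k)_{k\ge0}$ of finite nonnegative
random variables, independent of the arrivals and otherwise arbitrary. The
\emph{stationary sojourn time} is
\begin{equation}\label{S}
S(\xi)=\sup_{k\ge0}\,(\Lambda_k-\tau_k)\in[0,\infty].
\end{equation}
It does not change if a constant is added to $\xi$. By a $(\max,+)$-linear system we
mean one whose sojourn time has the form \eqref{S}; see \cite{BCOQ}. In the following
examples service is first-come first-served.
\begin{itemize}
\item For a single server, $\Lambda_k=v_0+\dots+v_k$, where $v_k$ is the service time
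of the $k$-th predecessor. The $v_k$ may be dependent, as they are when the separation
between two landings depends on the types of both aircraft.
\item For $q$ servers with constant service time $v$,
$\Lambda_k=(\lfloor k/q\rfloor+1)v$.
\item For single servers in tandem, $\Lambda_k$ is the time needed to clear customer $0$
and its $k$ predecessors when they enter an empty system together.
\end{itemize}

The \emph{slotted queue} of \cite[Section 4]{GNS} obeys $n(j+1)=(n(j)-1)_++m(j)$, where
$m(j)$ is the number of arrivals in $[j,j+1)$. Its load is $\gamma$, which we take
smaller than $1$. It corresponds to $\Lambda_k=k+1$ and to the integer delay
$\lfloor\xi\rfloor+1$. A customer has $S=k$ exactly when its arrival raises the queue
from $k-1$ to $k$. Equating the rates of upcrossings and downcrossings in the
stationary state gives
\begin{equation}\label{cross}
\Pb(n=k)=\gamma\,\Pb(S=k),\qquad k\ge1 .
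\end{equation}

\begin{defi}
For $c\ge0$ we write $\xi\preceq_c\xi'$ if
\[
\E\, g(S(\xi))\le \E\, g(S(\xi')+c)
\]
for every $\gamma$, every $\Lambda$ and every nondecreasing convex
$g:[0,\infty)\to[0,\infty)$, where $g(\infty)=\sup g$.
\end{defi}

Clearly $\xi\preceq_c\xi'\preceq_{c'}\xi''$ implies $\xi\preceq_{c+c'}\xi''$. By
conditioning on $\Lambda$ and by monotone convergence, it is enough to check the
definition for deterministic $\Lambda$, with $S$ replaced by
$S_r=\max_{k\le r}(\Lambda_k-\tau_k)$. We therefore fix $\gamma$, $g$, $r$ and numbers
$\Lambda_0,\dots,\Lambda_r\ge0$, and we put
\[
B=\max_{k\le r}\Lambda_k,\qquad e(\xi)=\gamma\,\E\, g(S_r(\xi)).
\]

A \emph{configuration} is a finite multiset $X=\{x_1\le x_2\le\dots\}$ of real numbers.
We write $X+a$ for $X$ with a point added at $a$. The \emph{energy} of $X$ is
\[
H(X)=\sum_j g(s_j(X)),\qquad
s_j(X)=\max_{0\le k\le \min(r,j-1)}(\Lambda_k+x_{j-k}-x_j).
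\]
Since $0\le\Lambda_0\le s_j\le B$, points at distance greater than $B$ from $x_j$ have
no influence on $s_j$. Adding a point creates one term and changes at most $r$ others.
Hence
\begin{equation}\label{add}
D_X(a):=H(X+a)-H(X)\quad\text{satisfies}\quad |D_X(a)|\le C:=(r+1)g(B).
\end{equation}
Suppose next that $X'$ is obtained by moving each point of $X$ by an amount in
$[a,a+c]$. Then each order statistic also moves by an amount in $[a,a+c]$, so
\begin{equation}\label{move}
|s_j(X)-s_j(X')|\le c\qquad\text{for all } j.
\end{equation}
Let $X_M$ be the configuration formed by the arrivals of customers $1,\dots,M$.

\begin{lem}\label{basic}
\emph{(i)} $M^{-1}\E H(X_M)\to e(\xi)$ as $M\to\infty$.

\emph{(ii)} $e(\xi)$ is continuous under convergence of $\xi$ in probability.

\emph{(iii)} If, in some coupling, $\xi'-\xi$ takes its values in an interval of length
$c$, then $\xi\preceq_c\xi'$.
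\end{lem}

\begin{proof}
(i) In the infinite system every scheduled customer contributes $e(\xi)$ on average.
The contribution of customer $i$ to $H(X_M)$ is the same as in the infinite system,
unless a customer outside $\{1,\dots,M\}$ arrives within distance $B$ of $t_i$. This has
probability at most
\[
\sum_{|l|\ge\min(i,M+1-i)}\Pb(|l+\xi_1-\xi_0|\le B).
\]
The sum over all $l\in\Z$ is at most $2B+1$, so the average of these tails over $i$
tends to zero. All contributions are bounded by $g(B)$, and (i) follows.

(ii) Suppose that $\Pb(|\xi-\xi'|>\theta)\le\theta$, and couple the two systems customer
by customer. By \eqref{add}, moving the customers whose delays differ by more than
$\theta$ changes the expected energy by at most $2C\theta M$. By \eqref{move}, moving the
others changes each $s_j$ by at most $2\theta$. Since $g$ is Lipschitz on $[0,B]$, we get
$|e(\xi)-e(\xi')|=O(\theta)$.

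(iii) Use \eqref{move}, and apply (i) to $g$ and to $g(\cdot+c)$.
\end{proof}

\section{Finite configurations: the interaction of two customers}

In the presence of a configuration $X$, the interaction of two arrivals at $a$ and $b$ is
\[
K_X(a,b)=H(X+a+b)-H(X+a)-H(X+b)+H(X).
\]

\begin{lem}\label{key}
Let $X$ be a configuration and let $V=\{z_1<\dots<z_m\}\subset\R$. There are weights
$w_J\ge0$, indexed by the intervals $J=[z_s,z_t]$ with $1\le s\le t\le m$, such that
\[
K_X(a,b)=\sum_J w_J\,\one\{a\in J\}\,\one\{b\in J\}\qquad\text{for all } a,b\in V.
\]
\end{lem}

\begin{proof}
Regard configurations with the same number of points as ordered vectors $x,y$. Their
coordinatewise maximum and minimum are again ordered. We first show that
\begin{equation}\label{sub}
H(x\vee y)+H(x\wedge y)\le H(x)+H(y).
\end{equation}
Fix $j$ and let $R(x)=\max_k(\Lambda_k+x_{j-k})$, so that $s_j(x)=R(x)-x_j$. We may assume
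$R(x)\ge R(y)$. Then $R(x\vee y)=R(x)$ and $R(x\wedge y)\le R(y)$. As $g$ is
nondecreasing, the $j$-th terms on the left of \eqref{sub} add up to at most
\[
g\big(R(x)-(x_j\vee y_j)\big)+g\big(R(y)-(x_j\wedge y_j)\big).
\]
If $x_j\ge y_j$, this equals $g(s_j(x))+g(s_j(y))$. If $x_j<y_j$, the two arguments lie
between $s_j(y)$ and $s_j(x)$ and their sum is $s_j(x)+s_j(y)$, so convexity gives the same
upper bound. This proves \eqref{sub}.

Now let $a'<a\le b<b'$. The pointwise maximum and minimum of the counting functions of
$X+a'+b'$ and $X+a+b$ are the counting functions of $X+a'+b$ and $X+a+b'$. The last two
configurations are therefore the minimum and the maximum of the first two, as ordered
vectors. So \eqref{sub} gives
\begin{equation}\label{four}
K_X(a,b)-K_X(a',b)-K_X(a,b')+K_X(a',b')\ge0 .
\end{equation}

Choose $z_0$ to the left and $z_{m+1}$ to the right of $X\cup V$, both at distance greater
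than $B$ from it. Adding either point contributes $g(\Lambda_0)$ and changes no other term.
Hence $K_X(z_0,z_t)=0$ for $t\ge1$, and $K_X(z_s,z_{m+1})=0$ for $s\le m$. Define
$w_{[z_s,z_t]}$ as the left side of \eqref{four} with
$(a',a,b,b')=(z_{s-1},z_s,z_t,z_{t+1})$. For $i\le j$, the sum of these weights over
$s\le i$ and $t\ge j$ telescopes to $K_X(z_i,z_j)$.
\end{proof}

For signed measures $P,Q$ on $V$ we thus have
\begin{equation}\label{form}
\langle P,Q\rangle_X:=\iint K_X\,dP\,dQ=\sum_J w_J\,P(J)\,Q(J).
\end{equation}
From now on the \emph{law} of a customer is a measure of mass at most one, the missing mass
being the probability that the customer is absent. If two independent customers with
finitely supported laws $P$ and $Q$ are added to $X$, the expected energy is
\begin{equation}\label{pair}
H(X)+\int D_X\,d(P+Q)+\langle P,Q\rangle_X .
\end{equation}
Conditioning on the remaining customers, we obtain the following rule.

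\begin{cor}\label{exch}
Consider finitely many independent customers with finitely supported laws. Replace two of
the laws, $P$ and $Q$, by laws $P'$ and $Q'$ such that
\[
P'+Q'=P+Q,\qquad P'(J)Q'(J)\ge P(J)Q(J)\quad\text{for every interval } J.
\]
Then the expected energy does not decrease.
\end{cor}

\section{Comparison of PSRA queues: dispersion, peakedness and noise}

For a measure $\mu$ on $\R$, let $\mu_i$ be its translate by $i$ to the right. Let $U$ be
uniform on $(0,1)$. The elementary step is to delay by one more slot the customers whose
delay lies above a given quantile.

\begin{lem}\label{sweep}
Let $h:(0,1)\to\R$ be nondecreasing with finitely many values, and let $0<u<1$. Then
\[
e\big(h(U)\big)\le e\big(h(U)+\one\{U>u\}\big).
\]
\end{lem}

\begin{proof}
Put $\mu=\gamma\,\Pb(h(U)\in\cdot\,,\,U\le u)$ and
$\nu=\gamma\,\Pb(h(U)\in\cdot\,,\,U>u)$. No atom of $\mu$ is larger than an atom of $\nu$.
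Customer $i$ has law $\mu_i+\nu_i$ before the change and $\mu_i+\nu_{i+1}$ after it.

For $1\le j\le M$, let $E_j$ be the expected energy of $M$ independent customers, of which
the $i$-th has law
\[
\mu_i+\nu_{i+1}\ \text{ if } i<j,\qquad
\mu_j\ \text{ if } i=j,\qquad
\mu_i+\nu_i\ \text{ if } i>j .
\]
The system with $j=1$ differs from the old one in a single customer. The system with $j=M$
differs from the new one in a single customer. By \eqref{add} and Lemma \ref{basic}(i), it
is enough to prove that $E_j\le E_{j+1}$.

Passing from $j$ to $j+1$ replaces
\[
(P,Q)=(\mu_j,\ \mu_{j+1}+\nu_{j+1})\qquad\text{by}\qquad
(P',Q')=(\mu_j+\nu_{j+1},\ \mu_{j+1}).
\]
The sum of the two laws is unchanged, and
\[
P'(J)Q'(J)-P(J)Q(J)=\nu_{j+1}(J)\,\big(\mu_{j+1}(J)-\mu_j(J)\big).
\]
This vanishes unless the interval $J$ contains an atom $y$ of $\nu_{j+1}$. In that case
every atom $x$ of $\mu_j$ satisfies $x+1\le y$, so $x\in J$ implies $x+1\in J$. Hence
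$\mu_{j+1}(J)\ge\mu_j(J)$, and Corollary \ref{exch} applies.
\end{proof}

Let $h$ and $h'$ be the quantile functions of $\xi$ and $\xi'$. One says that $\xi$ is
\emph{less dispersed} than $\xi'$ if $h'-h$ is nondecreasing \cite[Section 3.B]{SS}. This
holds if $\xi=\varphi(\xi')$ with $\varphi$ nondecreasing and $1$-Lipschitz, since then
$h=\varphi\circ h'$ and $x-\varphi(x)$ is nondecreasing.

\begin{theo}\label{main}
If $\xi$ is less dispersed than $\xi'$, then $\xi\preceq_1\xi'$. If moreover $h'-h$ takes
integer values, then $\xi\preceq_0\xi'$. In particular
$\sigma\xi\preceq_1\sigma'\xi$ for every real random variable $\xi$ and all
$0\le\sigma\le\sigma'$.
\end{theo}

\begin{proof}
Let $d=h'-h$ take integer values, and assume first that $h$ and $d$ take finitely many
values. Almost everywhere, $d$ is then a constant plus a finite sum of indicators of
intervals $(u,1)$. Add these indicators to $h$ one at a time. Each intermediate function is
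nondecreasing, so Lemma \ref{sweep} gives $e(h(U))\le e(h(U)+d(U))$.

To remove the finiteness assumption, replace $h$ by $\lfloor lh\rfloor/l$, truncate this
function and $d$ at $\pm l$, and let the integer $l$ tend to infinity. By Lemma
\ref{basic}(ii) the inequality is preserved. Thus $\xi\preceq_0\xi'$.

For real-valued $d$, the function $\lceil d\rceil$ is nondecreasing. The case just proved
and Lemma \ref{basic}(iii) give
\[
h(U)\ \preceq_0\ h(U)+\lceil d(U)\rceil\ \preceq_1\ h(U)+d(U). \qedhere
\]
\end{proof}

For symmetric unimodal delays it is enough to compare the distances from the centre. This is
Birnbaum's peakedness order \cite{Bi}. We call a law on $\Z$ or on $\Z+\frac12$
\emph{symmetric unimodal} if its mass at $x$ is a nonincreasing function of $|x|$, and we use
the same term for densities.

\begin{theo}\label{peak}
Suppose that $\Pb(|\xi|>x)\le\Pb(|\xi'|>x)$ for all $x$.

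\emph{(i)} If $\xi$ and $\xi'$ are symmetric unimodal, both on $\Z$ or both on
$\Z+\frac12$, then $\xi\preceq_0\xi'$.

\emph{(ii)} If they have symmetric unimodal densities, then $\xi\preceq_2\xi'$.
\end{theo}

\begin{proof}
(i) In each law, move the outermost mass $\theta$ symmetrically to the central site or sites.
This preserves the hypotheses and makes the supports finite. By Lemma \ref{basic}(ii) we may
thus assume that the mass functions $p$ and $p'$ have finite support. On the lattice define
\[
G(x)=\E(x-\xi')_+-\E(x-\xi)_+ .
\]
By symmetry of the two laws, $G$ is even and finitely supported. For $x<0$ we have
$G(x+1)-G(x)=\Pb(\xi'\le x)-\Pb(\xi\le x)\ge0$. So $G$ is a nonincreasing function of $|x|$.
Its second difference is $p'-p$. Viewing $G$ as a measure and putting $Q_i=G_{i+1}-G_i$, we get
\[
p'_i-p_i=Q_i-Q_{i-1}.
\]

For $0\le s\le1$ let $p^s=(1-s)p+sp'$, which is also a nonincreasing function of $|x|$. Let
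$E(s)$ be the expected energy of $M$ independent customers with laws $P_i=\gamma p^s_i$. Write
$X^i$ for their configuration without customer $i$, and $X^{i,i+1}$ for the one without $i$ and
$i+1$. The expected energy is affine in each law, so
\[
E'(s)=\gamma\sum_{i=1}^M\E\int D_{X^i}\,d(Q_i-Q_{i-1})
=\gamma\sum_{i=1}^{M-1}\E\int\big(D_{X^i}-D_{X^{i+1}}\big)\,dQ_i+O(1).
\]
By \eqref{add}, the error is bounded uniformly in $s$ and $M$. Since
$D_{X+b}(a)=D_X(a)+K_X(a,b)$, the $i$-th term of the last sum equals
\[
\E\,\langle Q_i,\,P_{i+1}-P_i\rangle_{X^{i,i+1}} .
\]
For lattice points $x<y$ and $J=[i+x+1,\,i+y]$, telescoping gives
\[
Q_i(J)\,(P_{i+1}-P_i)(J)=\gamma\,\big(G(x)-G(y)\big)\big(p^s(x)-p^s(y)\big).
\]
This is nonnegative, because $G$ and $p^s$ are both nonincreasing in $|x|$. By \eqref{form},
$E'(s)\ge-O(1)$. Integrating in $s$, dividing by $M$ and letting $M\to\infty$, we obtain
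$e(\xi)\le e(\xi')$.

(ii) Round both variables to the nearest integer. The rounded laws satisfy the hypotheses of
(i), and each rounding costs $1$ by Lemma \ref{basic}(iii).
\end{proof}

We next consider the effect of an additional, independent source of delay.

\begin{prop}\label{noise}
Let $\eta$ be a real random variable independent of $\xi$.

\emph{(i)} If $\xi$ has a log-concave density, then $\xi\preceq_1\xi+\eta$.

\emph{(ii)} If $\eta=y_I$, where $y_1,\dots,y_k$ are real numbers and $I$ is uniform on
$\{1,\dots,k\}$, then $\xi\preceq_{2k}\xi+\eta$ for every $\xi$.
\end{prop}

\begin{proof}
(i) A variable with a log-concave density is less dispersed than its sum with any independent
variable \cite[Theorem 3.B.7]{SS}. So Theorem \ref{main} applies.

(ii) By Lemma \ref{basic}(ii), applied to $g$ and to $g(\cdot+2k)$, we may assume that $\xi$
takes finitely many values. Choose integers $z_j\in[y_j,y_j+k)$ with $z_j\equiv j \pmod k$. The
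groups $\{lk+z_1,\dots,lk+z_k\}$, $l\in\Z$, form a partition of $\Z$. Keep the customers of the
groups $l=0,\dots,M-1$. They differ from $\{1,\dots,kM\}$ by a bounded number of customers.

By Corollary \ref{exch}, replacing two laws by two copies of their average does not decrease the
expected energy. Within a group, repeat this operation, always on a pair at maximal Euclidean
distance. The sum of the squared distances from the group average then decreases geometrically.
In the limit, group $l$ consists of $k$ independent customers, each present with probability
$\gamma$ at an independent copy of $lk+z_I+\xi$.

Finally move the $i$-th of these customers, $1\le i\le k$, to $lk+i+y_I+\xi$. All displacements
lie in $[-k,k]$, and the result is $X_{kM}$ for the delay $\xi+\eta$. We conclude by
\eqref{move} and Lemma \ref{basic}(i).
\end{proof}

The uniform delays of \cite{GNS} and the exponential delays of \cite{LGNS} now turn out to be
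extremal. Estimates for these two models therefore transfer to whole classes of laws.

\begin{cor}
Let $L,\sigma>0$.

\emph{(i)} If $\xi$ has a density bounded by $1/L$, then $LU\preceq_1\xi$.

\emph{(ii)} If $\xi$ has a symmetric unimodal density on $[-L,L]$, then $\xi\preceq_2 L(2U-1)$.

\emph{(iii)} If $\xi\ge0$ and $\Pb(\xi>x+y)\le e^{-y/\sigma}\Pb(\xi>x)$ for all $x,y\ge0$, then
$\xi\preceq_1\xi'$, where $\xi'$ is exponential with mean $\sigma$.
\end{cor}

\begin{proof}
For $u<v$, the quantile function of $\xi$ satisfies $h(v)-h(u)\ge L(v-u)$ in case (i), and
$h(v)-h(u)\le\sigma\log\frac{1-u}{1-v}$ in case (iii). Apply Theorem \ref{main}. In case (ii) the
distribution function of $|\xi|$ is concave, hence at least $x/L$ on $[0,L]$. Apply Theorem
\ref{peak}(ii).
\end{proof}

For the slotted queue we obtain exact monotonicity in $\sigma$. Monotonicity also carries the
Poisson limit from the arrivals to the moments of the queue.

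\begin{cor}\label{slot}
Let $\xi$ have a symmetric unimodal density and let $\gamma<1$. Let $n_\sigma$ be the stationary
length of the slotted queue with delays $\sigma\xi$, $\sigma>0$. For every nondecreasing convex
$g\ge0$, the quantity $\E\, g(n_\sigma)$ is nondecreasing in $\sigma$, and as $\sigma\to\infty$ it
tends to its value for Poisson arrivals. In particular
\[
\E\, n_\sigma\ \uparrow\ \frac{\gamma(2-\gamma)}{2(1-\gamma)} .
\]
\end{cor}

\begin{proof}
The variables $\lfloor\sigma\xi\rfloor+\frac12$ are symmetric unimodal on $\Z+\frac12$, and their
absolute values are nondecreasing in $\sigma$. Theorem \ref{peak}(i) and \eqref{cross} give the
monotonicity.

Since $S_r$ is itself of the form \eqref{S}, the quantity $\E\, g(S_r)$ is nondecreasing in both
$\sigma$ and $r$. The two limits therefore commute, and we may fix $r$. Then $S_r$ is a bounded
function of the rank of customer $0$ within its slot and of the numbers of other arrivals in
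finitely many slots. Given $t_0$, these numbers form a sum of independent indicator vectors. The
success probabilities tend to zero uniformly, and the mean in each slot tends to $\gamma$. So the
numbers converge to independent Poisson variables of mean $\gamma$, as required.

Finally, for i.i.d.\ numbers $m$ of arrivals per slot, the generating function recalled in
\cite[Section 3]{GNS} gives
\begin{equation}\label{iid}
\E\, n=\gamma+\frac{\E[m(m-1)]}{2(1-\gamma)},
\end{equation}
and $\E[m(m-1)]=\gamma^2$ in the Poisson case.
\end{proof}

\section{Comparison of PSRA queues: converse and counterexamples}

We begin with the additive constant of Theorem \ref{main}.

\begin{prop}
For every $c<1$ there are a bounded $\xi$ and a number $\sigma>1$ for which
$\xi\preceq_c\sigma\xi$ fails.
\end{prop}

\begin{proof}
Take $\gamma=1$ and $q\ge2$ servers with unit service times, so that
$S=1+\sup_j(j-\tau_{jq})$. Let $\xi$ be uniform on $\{0,\dots,q\}$ and let
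$\sigma=1+1/(q+1)$. With delay $\xi$, the event $\tau_q=0$ has positive probability, and on it
$S\ge2$.

With delay $\sigma\xi$, the fractional part of an arrival time determines the delay. So different
customers arrive at different points of $\Z/(q+1)$, and $\tau_k\ge k/(q+1)$. Also
$\tau_k\ge k-q-1$, since the delays lie in $[0,q+1]$. Using the first bound for $j\le2$ and the
second for $j\ge3$, we get $S(\sigma\xi)\le1+2/(q+1)$. Thus $\xi\preceq_c\sigma\xi$ requires
$c\ge1-2/(q+1)$, and $q$ is arbitrary.
\end{proof}

For the converse we use a single server with service time $1-\eps$, no cancellations, and delays
in a bounded interval $[a,a']$. Number the arrivals in increasing order by
\[
A(t)=\#\{i\ge1:t_i\le t\}-\#\{i\le0:t_i>t\},\qquad T_j=\min\{t:A(t)\ge j\},
\]
and put $Y_j=T_j-j$. The sequence $(Y_j)$ is stationary and takes values in $[a,a']$. Moreover
$Y_j$ depends only on the $\xi_i$ with $|i-j|\le a'-a$. Apart from a bounded number of indices
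$j\le M$, the time $T_j$ is the $j$-th point $x_j$ of $X_M$. Since $x_j-j\in[a,a']$ and
$\sum_j(x_j-j)=\xi_1+\dots+\xi_M$, we have $\E Y_0=\E\xi$. Lemma \ref{basic}(i), followed by
$r\to\infty$, now gives
\begin{equation}\label{heavy}
\E S(\xi)=1-\eps-\E\xi+\E\sup_{k\ge0}\,(Y_{-k}-\eps k).
\end{equation}
If $\xi$ takes finitely many values, there are arbitrarily long runs of customers with maximal
delay. Hence $\sup_k Y_{-k}=\max\xi$ almost surely, and
\begin{equation}\label{crit}
\lim_{\eps\downarrow0}\E S(\xi)=1+\max\xi-\E\xi .
\end{equation}
This agrees with the critical queue length found in \cite[Section 4]{GNS}.

A \emph{correction} is a Borel map $\varphi$ that turns a delay $x$ into $\varphi(x)$. Its defect
from being nondecreasing and $1$-Lipschitz is
\[
\delta(\varphi)=\sup_{x<y}\,\max\big\{0,\ \varphi(x)-\varphi(y),\
\varphi(y)-\varphi(x)-(y-x)\big\}.
\]
Its worst-case effect $c(\varphi)\in[0,\infty]$ is the infimum of the $c\ge0$ such that
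$\varphi(\xi)\preceq_c\xi$ for every $\xi$ with values in the domain of $\varphi$.

\begin{theo}\label{converse}
For $\varphi:\R\to\R$ we have $\delta(\varphi)\le c(\varphi)\le\delta(\varphi)+1$. For
$\varphi:\Z\to\Z$ we have $c(\varphi)=\delta(\varphi)$. In the latter case,
$\varphi(\xi)\preceq_0\xi$ holds for all integer-valued $\xi$ if and only if
$\varphi(x+1)-\varphi(x)\in\{0,1\}$ for all $x$.
\end{theo}

\begin{proof}
Let $\delta=\delta(\varphi)$ be finite, and put $\psi(x)=\sup_y\,[\varphi(y)-(y-x)_+]$. Then
$\varphi\le\psi\le\varphi+\delta$. The function $\psi$ is nondecreasing and $1$-Lipschitz, and it
takes integer values in the integer case. By Lemma \ref{basic}(iii),
$\varphi(\xi)\preceq_\delta\psi(\xi)$. By Theorem \ref{main}, $\psi(\xi)\preceq_1\xi$, and
$\psi(\xi)\preceq_0\xi$ in the integer case. This proves the upper bounds.

Now let $0\le c<\delta(\varphi)$, and choose $x<y$ for which the maximum in the definition of
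$\delta(\varphi)$ exceeds $c$. Let $\xi$ equal $y$ with probability $p\in(0,1)$ and $x$ otherwise.
By \eqref{crit}, as $\eps\downarrow0$ the difference $\E S(\varphi(\xi))-\E S(\xi)$ tends to
\[
\max\big\{(1-p)(\varphi(y)-\varphi(x)),\ p(\varphi(x)-\varphi(y))\big\}-(1-p)(y-x).
\]
This exceeds $c$ either for $p$ close to $0$ or for $p$ close to $1$. So
$\varphi(\xi)\preceq_c\xi$ fails.
\end{proof}

The next example shows that the dispersive order cannot be replaced by a comparison of variances,
or by the convex order. It also shows that Theorem \ref{peak} needs unimodality.

\begin{prop}
Let $\xi$ be uniform on $\{-L,\dots,L\}$ and let $\xi'$ be uniform on $\{-L,L\}$. For $\gamma<1$,
the mean lengths $N$ and $N'$ of the corresponding slotted queues satisfy
\[
\lim_{L\to\infty}N=\gamma+\frac{\gamma^2}{2(1-\gamma)},\qquad
N'\le\gamma+\frac{\gamma^2}{4(1-\gamma)}\quad\text{for all integers } L\ge1 .
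\]
\end{prop}

\begin{proof}
The limit is obtained as in Corollary \ref{slot}. For $\xi'$, split each customer $i$ into two
independent customers, present with probability $\gamma/2$ at $i-L$ and at $i+L$ respectively. This
is an exchange $(P+Q,0)\to(P,Q)$, so by Corollary \ref{exch} it does not decrease the expected
energy. Up to a bounded number of customers, the result has i.i.d.\ binomial$(2,\gamma/2)$ arrivals
per slot. The bound follows from Lemma \ref{basic}(i), \eqref{cross} and \eqref{iid}.
\end{proof}

One might hope to explain the results of Section 4 by an extension of Hajek's theorem, stating that
equal spacing remains the best timetable when the customers are unpunctual. This is false, even up
to an additive constant. Block booking has also been found in a fluid model of appointment
scheduling \cite{LLK}. In the stationary example below, the gain comes from the fluctuations.

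\begin{prop}
For a large integer $L$ put $\ell=L^{1/4}$, $\eps=e^{-\ell}$ and $b=\sqrt{2\ell L}$. Consider a
single server with service time $1-\eps$, no cancellations, and delay $\xi=h(U)$, where
\[
h(u)=\big(Lu-b\sqrt{u(1-u)}\,\big)_+ .
\]
With equal spacing the mean sojourn time is at least $(1-o(1))\,b/\sqrt6$. If instead $L$ customers
are scheduled at each multiple of $L$, it is at most $(1+o(1))\,\pi b/8$. The ratio of the two
constants is $\pi\sqrt6/8<0.97$.
\end{prop}

\begin{proof}
The function $h$ is convex and nondecreasing, with $h(0)=0$ and $h(1)=L$. Fix $0<\theta<1/2$.

\emph{Equal spacing.} Let $F$ be the distribution function of $\xi$. Up to a constant, $A(y)$ is a
sum of independent indicators. Its mean is $\E\lfloor y-\xi\rfloor$. Since $|\xi-LU|\le b$, its
variance is
\[
s^2=\sum_iF(y-i)(1-F(y-i))=L/6+O(b).
\]
Take $y=\E\xi+(1-\theta)b/\sqrt6$. The event $\{Y_0>y\}=\{A(y)<0\}$ is a deviation of
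$(1-\theta+o(1))\sqrt{2\ell}$ standard deviations. For sums of independent uniformly bounded
variables, tail probabilities at $o(s^{1/3})$ standard deviations are asymptotic to the normal ones
\cite{Fe}. Hence
\[
\Pb(Y_0>y)=e^{-((1-\theta)^2+o(1))\ell}.
\]
Among the $Y_{-k}$ with $0\le k\le1/\eps$ there are at least $e^\ell/(2L+1)$ independent ones. With
probability $1-o(1/L)$ one of them exceeds $y$. As $Y_0\ge0$, formula \eqref{heavy} gives
$\E S\ge(1-\theta)b/\sqrt6-O(1)$.

\emph{Batches.} Different batches do not overlap. Number the arrivals in order and define $Y_j$ as
the $j$-th arrival time minus $j$. For the batch scheduled at time $0$ we have
$Y_j=h(U_{(j)})-j$, $1\le j\le L$, where the $U_{(j)}$ are uniform order statistics. The other
batches are copies of this one. The sojourn time of the $j$-th arrival is
$1-\eps-Y_j+\sup_k(Y_{j-k}-\eps k)$, and
\[
-\frac1L\sum_{j=1}^L\E Y_j=\frac{L+1}2-\int_0^1h(u)\,du\le\frac12+\frac{\pi b}8 .
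\]
It remains to bound the supremum. If $j+\theta b\ge L$, then $Y_j\le\theta b$. Otherwise let $u$
solve $h(u)=j+\theta b$, and put $v=u(1-u)$ and $x=b(\sqrt v+\theta)\le b$, so that $j=Lu-x$. For
large $L$, Bernstein's inequality gives
\begin{align*}
\Pb(Y_j>\theta b)&\le\Pb\big(\mathrm{Bin}(L,u)<Lu-x\big)
\le\exp\Big(-\frac{x^2}{2(Lv+x/3)}\Big)\\
&\le\exp\Big(-\ell\,\frac{v+\theta^2}{v+\theta^2/2}\Big)\le e^{-(1+\theta^2)\ell}.
\end{align*}
Since all the $Y_j$ are at most $L$, the terms with $k>L/\eps$ are negative. Therefore
\[
\E\sup_k\,(Y_{j-k}-\eps k)\le\theta b+L(Le^\ell+1)\,e^{-(1+\theta^2)\ell}=\theta b+o(1).
\]
Letting $\theta\downarrow0$ proves both bounds.
\end{proof}

\section{Conclusions and open problems}

For i.i.d.\ delays and $(\max,+)$-linear service, less dispersion means less congestion, up to one
slot of the schedule. An en-route correction that preserves the order of the delays and never
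enlarges their differences is therefore safe to within one slot. To reach this conclusion one need
not know the delay law, the load or the service times. By Theorem \ref{converse}, only corrections
at bounded distance from these admit a guarantee with any finite constant. The variance, by
contrast, does not order the queues.

Three questions remain open. First, can the constant $2k$ in Proposition \ref{noise}(ii) be
replaced by an absolute constant, and by zero when $\eta$ takes integer values? Second, does
Theorem \ref{main} extend to several first-come first-served servers with random service times?
That system is not of the form \eqref{S}. Third, for which delay laws is equal spacing
asymptotically the best timetable, and how much can it lose in general?

\end{document}
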